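# Fast-forwarding passive networks with small separators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the time domain simulation of a linear passive network $Cx'+Gx=u$ with $n$ unknowns, where $C$ may be singular and the response may oscillate for a very long time. Suppose that the network has $k$ inductors and voltage sources, and that a nested dissection of logarithmic depth with fronts of size at most $\tau$ is given. We prove that a time step of any length, over which $u$ is affine, costs one sparse solve plus $k\tau$ operations. A randomized setup costs one sparse factorization plus $k\tau^{\omega-1}$ operations, where $\omega=2.38$ is a matrix multiplication exponent.

The counts are bit operations, up to factors polylogarithmic in $n$, the time horizon, the number of steps, the conditioning and the accuracy. The solution is assumed continuous and piecewise smooth, and errors are relative to the size of the data and of the derivatives of the solution. The same bounds with $k=n$ hold for $e^{-tA}v$ with an arbitrary matrix $A$, whose transient growth also enters polylogarithmically. In this sense the total cost is nearly linear for bounded treewidth, $n^{1.69}$ for planar graphs and $n^{1.92}$ for three-dimensional grids.

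## 1 Introduction

A power delivery network (PDN) is modelled by a very large linear circuit of resistors, capacitors and inductors. Its time constants spread over many orders of magnitude, and its inductors make it ring. Designers need the response over long time spans, so the cost of a simulator depends on how long a step it can afford. Modified nodal analysis gives

$$Cx'(t)+Gx(t)=u(t),\qquad x(0)=x_0\in\mathbb C^n,\tag{1}$$

with the passivity property

$$C=C^*\succeq0,\qquad G+G^*\succeq 0 .\tag{2}$$

For nonsingular $C$, solving (1) amounts to applying the exponential of $A=C^{-1}G$. Scaling and squaring depends only logarithmically on $t\|A\|$, but it multiplies dense matrices [MV03]. Polynomial Krylov methods exploit sparsity, but need about $t\|A\|$ steps on oscillatory problems [HL97].

Chen, Cheng and Wang [CCW20] analyse a shift-and-invert Arnoldi method in the semi-inner product of a possibly singular $C$. They confine the numerical range of the Krylov operator to the disk with centre $1/2$ and radius $1/2$. For semidefinite $G$, their error bound for the function $\varphi_l$ after $m$ steps is $O(m^{-l/2})$, as in [Gri12]. For definite $G$ they obtain a geometric rate that depends on the matrices. If the numerical range lies in a fixed sector, few shifted solves suffice [LPS06, XZ26]. Without a sector, no choice of shifts helps in general: on a lossless ladder, every rational Krylov method can need $\Omega(n)$ vectors (Section 3.1).

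Structured methods remove this obstacle only in part. The direct wave propagator of [HBMW14] uses a number of poles proportional to the step length. The divide-and-conquer methods of [CKM22, CKR24] require a good rational approximant of low degree. Hermitian matrices with hierarchical rank $r$ can be diagonalized in about $nr^2$ operations [GE95, OX22], which is quadratic for a planar mesh. Algebraic methods such as [DGP18] count exact field operations and give no comparable bound on the precision.

Here we show that long steps are cheap on networks with small separators, with no assumption on damping, normality or eigenvalue gaps. Two consequences are the following.

- A planar network with $O(\sqrt n)$ inductors and voltage sources can be advanced by any time at the nested dissection cost of a static analysis, up to logarithms.
- Every planar or three-dimensional grid network can be advanced in subquadratic time. We know of no published bound of this kind with polylogarithmic dependence on time and accuracy.

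The method assigns to each subnetwork a partition of the frequency axis into windows, and to each window a small passive model. The main point is that the disk property used in [CCW20] implies a trace inequality. Summed over a row of complex shifts, it bounds the number of windows.

Several ingredients are known: passivity-preserving projection [OCP98], frequency-limited Gramians [GJ90], multilevel substructuring [BL04], and telescoping Galerkin updates of matrix functions [BKS18, CKM22, CKR24]. Trading window width against subdomain size is the pattern of butterfly algorithms [MB96]. Piecewise approximation as a way to save precision was used for polynomials in [Mor21].

The remainder of Section 1 states the results, reduces them to a frequency integral and gives the algorithm. Section 2 bounds the number of windows, the error and the cost. Section 3 treats concrete networks. Two technical proofs are in the appendix.

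### 1.1 Dissections and main results

The graph of $(C,G)$ joins $i\ne j$ if $C$ or $G$ has a nonzero entry in position $(i,j)$ or $(j,i)$.

**Definition 1.1.** A *dissection* is a binary tree of depth $h=O(\log n)$ whose nodes $\nu$ carry index sets $S_\nu\subseteq J_\nu$. At the root, $J_\nu=\{1,\dots,n\}$. At a leaf, $S_\nu=J_\nu$. At an internal node with children $\nu_1,\nu_2$,
$$\emptyset\ne J_\nu=J_{\nu_1}\sqcup J_{\nu_2}\sqcup S_\nu,$$
and no edge joins $J_{\nu_1}$ to $J_{\nu_2}$. Let $\Gamma_\nu$ be the set of neighbours of $J_\nu$ outside $J_\nu$. Put
$$\tau_\nu=1+|S_\nu|+|\Gamma_\nu|,\qquad \tau=\max_\nu\tau_\nu,\qquad \mathcal E_a=\sum_\nu\tau_\nu^a .$$

Fix $\omega\le3$ larger than the exponent of matrix multiplication, for example $\omega=2.38$. Then $\mathcal E_\omega$ and $\mathcal E_2$ are the usual operation bounds for a multifrontal LU factorization and for one solve with its factors.

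**Definition 1.2.** Fix a constant $Q\ge0$. An index set $\Lambda$ is a *resonant set* for $(C,G)$ if every vector $z$ vanishing on $\Lambda$ satisfies
$$z^*Cz\ge0,\qquad |\operatorname{Im}z^*Gz|\le Q\operatorname{Re}z^*Gz .$$

The set of all indices always qualifies. In an RLC network one can take the currents of the inductors and voltage sources, with $Q=0$.

Norms are Euclidean or spectral unless marked otherwise, and $0<\varepsilon\le1/2$. The symbol $\tilde O$ hides a constant depending on $Q$ and $\omega$, and a fixed power of $\log(n\kappa/\varepsilon)$. Costs are bit operations. Input numbers are assumed available to the $\tilde O(1)$ significant digits that the algorithm requests. The setup is randomized but always correct, and its cost is bounded in expectation.

**Theorem 1.3.** *Let $C,G$ satisfy (2), with a given dissection and a resonant set of size $k$. Let $\kappa\ge2$ bound $\|C\|$, $\|G\|$ and $\|(C+G)^{-1}\|$. There is a setup of cost*
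$$\tilde O(\mathcal E_\omega+k\tau^{\omega-1})$$
*after which the following holds. Let $0=t_0<\dots<t_K\le\kappa$ with $K\le\kappa$. Let $u$ be affine on each $(t_{j-1},t_j)$, and let $x$ be a continuous, piecewise $C^2$ solution of (1) on $[0,t_K]$. Then $x(t_1),\dots,x(t_K)$ can be computed at cost*
$$\tilde O(\mathcal E_2+k\tau)\quad\text{per step},$$
*each with error at most $\varepsilon M$, where*
$$M=\|x_0\|+\sup\|u\|+\sup\|u'\|+\|x'(0)\|+\operatorname{Var}(x')$$
*and $\operatorname{Var}$ denotes total variation.*

**Theorem 1.4.** *Let $A\in\mathbb C^{n\times n}$ be any matrix with a given dissection. Let $T\ge1$, and let $\kappa\geq 2$ bound $T$, $\|A\|$ and $\sup_{0\le t\le T}\|e^{-tA}\|$. After a setup of cost $\tilde O(\mathcal E_\omega+n\tau^{\omega-1})$, the vector $e^{-tA}v$ can be computed with error $\varepsilon\|v\|$, for any $v$ and any $t\in[0,T]$, at cost $\tilde O(\mathcal E_2+n\tau)$.*

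### 1.2 Solutions of nonsingular systems

Suppose that $\|C\|,\|C^{-1}\|,\|G\|\le\kappa$ and $u(t)=u_0+tu_1$. Let $R(s)=(sC+G)^{-1}$, and let $\sigma>0$ lie to the right of its poles. Laplace inversion gives

$$x(t)=x_0+\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}e^{st}R(s)\Big(\frac{u_0-Gx_0}{s}+\frac{u_1}{s^2}\Big)ds .\tag{3}$$

For $|s|\ge2\kappa^2$ we have $\|R(s)\|\le2\kappa/|s|$. So if $\Omega\ge2\kappa^2$, the part $|\operatorname{Im}s|>\Omega$ contributes at most
$$e^{\sigma t}\kappa\,\Omega^{-1}\big(\|u_0-Gx_0\|+\|u_1\|\big).$$
In the rest we substitute $s=\sigma+i\Omega\xi$. This leads to the following problem.

For $0<\eta\le1/2$, call $N(\xi)=G+i\xi C$ an *$\eta$-accretive pencil* if

$$C=C^*,\qquad \tfrac12(G+G^*)\succeq\eta\,\mathrm{Id},\qquad\|C\|,\|G\|\le1 .\tag{4}$$

Here $C$ may be indefinite. Condition (4) gives $\|N(\xi)^{-1}\|\le1/\eta$ for all real $\xi$, and $\|N(\xi)\|\le2$ for $|\xi|\le1$. For fixed $\rho\in[\eta,1]$ and $j=1,2$, put
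$$\Psi_j(t)=\int_{-1}^1 e^{i\xi t}(\rho+i\xi)^{-j}N(\xi)^{-1}\,d\xi .$$

**Theorem 1.5.** *Let $N$ be $\eta$-accretive, with a given dissection and a resonant set of size $k$. After a setup of cost $\tilde O(\mathcal E_\omega+k\tau^{\omega-1})$, the vector $\Psi_j(t)v$ can be computed with error $\varepsilon\|v\|$, for any $v$ and $|t|\le1/\eta$, at cost $\tilde O(\mathcal E_2+k\tau)$. Here $\kappa=1/\eta$ in the $\tilde O$ notation.*

The proof is completed in Section 2.3. We first derive the main theorems from it.

Under (2), take $\sigma=1/\kappa$ and $\Omega=(\kappa/\varepsilon)^{O(1)}$. A scalar multiple of $(G+\sigma C)+i\xi\Omega C$ is $\eta$-accretive with $1/\eta=(\kappa/\varepsilon)^{O(1)}$, and it has the same resonant set. We take $\rho=\sigma/\Omega$ and decrease $\eta$ if necessary. By (3) and Theorem 1.5, a step of any length $t\le\kappa$ is then computed within the stated costs, with error at most

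$$\varepsilon\,(\|x_0\|+\|u_0\|+\|u_1\|).\tag{5}$$

*Proof of Theorem 1.4.* Use (3) with $C=\mathrm{Id}$, $G=A$, $u=0$ and $\sigma=(1+\ln\kappa)/T$. Since $\|e^{-rA}\|\le\kappa^{1+r/T}$ for all $r\ge0$, the matrix $L=(\sigma+i\Omega\xi)\mathrm{Id}+A$ satisfies $\|L^{-1}\|\le\kappa T\le\kappa^2$. Also $e^{\sigma t}\le e\kappa$. Put
$$\Theta=\begin{pmatrix}0&-L^*\\ L&0\end{pmatrix},\qquad\text{so that}\qquad\Theta^{-1}=\begin{pmatrix}0&L^{-1}\\-L^{-*}&0\end{pmatrix}.$$
As $\Theta$ is skew-Hermitian, $\|(\mu\,\mathrm{Id}+\Theta)^{-1}-\Theta^{-1}\|\le\mu\kappa^4$ for $\mu>0$.

Choose $\Omega$, and then $1/\mu$, as sufficiently large powers of $\kappa/\varepsilon$. We may then replace $R$ in the truncated integral by the upper right block of $(\mu\,\mathrm{Id}+\Theta)^{-1}$. A scalar multiple of $\mu\,\mathrm{Id}+\Theta$ is an accretive pencil with $1/\eta=(\kappa/\varepsilon)^{O(1)}$. Doubling every index of the dissection at most doubles each $\tau_\nu$. Apply Theorem 1.5 with all $2n$ indices in the resonant set. ∎

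### 1.3 Solutions of singular systems

Stiffness enters (5) only through logarithms in the cost. We can therefore treat a singular $C$ by adding a very small multiple of the identity.

**Proposition 1.6.** *In the setting of Theorem 1.3, let $0<\gamma\le1/(2\kappa)$ and $C_\gamma=C+\gamma\,\mathrm{Id}$. If $C_\gamma y'+Gy=u$ and $y(0)=x_0$, then*
$$\|y(t)-x(t)\|\le4\kappa^3\sqrt\gamma\,M\qquad(0\le t\le t_K).$$

*Proof.* Write $\|z\|_\gamma^2=z^*C_\gamma z$. The error $e=y-x$ is continuous, with
$$C_\gamma e'+Ge=-\gamma x',\qquad e(0)=0 .$$
By (2), $\frac12\frac{d}{dt}\|e\|_\gamma^2\le\sqrt\gamma\,\|x'\|\,\|e\|_\gamma$. Since $\sup\|x'\|\le M$, this gives $\|e\|_\gamma\le\kappa\sqrt\gamma M$.

The same estimate applies to $e'$ on each smooth piece, with $x''$ in place of $x'$. The initial value and the jumps of $e'$ are $-\gamma C_\gamma^{-1}$ times those of $x'$, and $\|\gamma C_\gamma^{-1}z\|_\gamma\le\sqrt\gamma\|z\|$. Hence $\|e'\|_\gamma\le\sqrt\gamma M$.

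Finally,
$$e=(C_\gamma+G)^{-1}(C_\gamma e-C_\gamma e'-\gamma x'),\qquad\|(C_\gamma+G)^{-1}\|\le2\kappa .$$
Therefore $\|e\|\le2\kappa\big((\kappa+1)^{3/2}+1\big)\sqrt\gamma M\le4\kappa^3\sqrt\gamma M$. ∎

*Proof of Theorem 1.3.* Take $\sqrt\gamma=\varepsilon/(8\kappa^3)$. Advance $y$ by (5), applied to $(C_\gamma,G)$ with $1/\gamma$ in place of $\kappa$ and with a tolerance $\varepsilon'$.

The homogeneous flow does not increase $\|\cdot\|_\gamma$, so its spectral norm is at most $b=\sqrt{(\kappa+1)/\gamma}$ at all times. Also $\|y\|\le(\kappa+1)M$. As long as the accumulated error is below $M$, each step adds a local error of at most $\varepsilon'(\kappa+3)M$. With $\varepsilon'=\varepsilon/(2b\kappa(\kappa+3))$, induction over the $K\le\kappa$ steps bounds the accumulated error by $\varepsilon M/2$. Proposition 1.6 contributes at most another $\varepsilon M/2$. ∎

### 1.4 Solution decomposition under a dissection

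From here to the end of Section 2, $N=G+i\xi C$ satisfies (4) and has a resonant set $\Lambda$ of size $k$. For a matrix function $Y$, an interval $I$ and a subspace $\mathcal V$ with orthogonal projector $\Pi_{\mathcal V}$, write
$$\|Y\|_I^2=\int_I\|Y(\xi)\|_F^2\,d\xi,\qquad\operatorname{dist}_I(Y,\mathcal V)=\|(\mathrm{Id}-\Pi_{\mathcal V})Y\|_I .$$
An *isometry* is a matrix with orthonormal columns. In $\operatorname{dist}_I$ it stands for its range.

If $W$ is an isometry, then $W^*NW$ satisfies (4). Moreover, for $|\xi|\le1$ and any $F$, Céa's inequality holds:

$$\|N^{-1}F-W(W^*NW)^{-1}W^*F\|_F\le\frac2\eta\,\|(\mathrm{Id}-WW^*)N^{-1}F\|_F .\tag{6}$$

Indeed, let $z$ be a column of $N^{-1}F$ and $e$ its error. Then $W^*Ne=0$, so
$$\eta\|e\|^2\le|e^*Ne|=|(z-WW^*z)^*Ne|\le2\|z-WW^*z\|\,\|e\| .$$
The same holds for $N^*$.

For a node $\nu$, let $N_\nu=N[J_\nu,J_\nu]$, $R_\nu=N_\nu^{-1}$ and $k_\nu=|J_\nu\cap\Lambda|$. Define its *port matrix* and its *response* by
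$$F_\nu=\big[\,G[J_\nu,\Gamma_\nu],\ G^*[J_\nu,\Gamma_\nu],\ C[J_\nu,\Gamma_\nu]\,\big],\qquad X_\nu(\xi)=\big[\,R_\nu F_\nu,\ R_\nu^*F_\nu\,\big].$$
Then $\|F_\nu\|\le\sqrt3$. The response has $6|\Gamma_\nu|\le6\tau_\nu$ columns, and $\|X_\nu(\xi)\|_F\le3\sqrt n/\eta$.

Put $\Delta_\nu=R_\nu$ at a leaf and $\Delta_\nu=R_\nu-(R_{\nu_1}\oplus R_{\nu_2}\oplus0)$ otherwise. After extension by zero,

$$N^{-1}=\sum_\nu\Delta_\nu .\tag{7}$$

### 1.5 Windowed subspace approximation

A *window* is an interval obtained from $[-1,1]$ by repeated bisection. We use the tolerances
$$\delta_0=\frac{\varepsilon\eta^8}{2000\,n(h+1)},\qquad\delta_{d+1}=\frac{\eta^2}{40}\,\delta_d,\qquad\delta_*=\delta_{h+1}.$$
Let $p$ be the least integer with $2^{-p}\le\delta_*\eta^3/(100n)$. Put
$$\lambda=\lceil c_Q\,p\log_2(1/\eta)\rceil,\qquad D_\nu=\lambda\big(\tau_\nu+\min(k_\nu,\tau)\big),$$
where $c_Q\ge13$ is the constant of Proposition 2.2. Both $p$ and $\lambda$ are $\tilde O(1)$.

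> **Algorithm 1 (windowed projection).** Visit the nodes from the leaves to the root. At a node $\nu$ of depth $d$, build partitions $\mathcal Q_\nu$ and $\mathcal P_\nu$ of $[-1,1]$ as follows.
>
> 1. At a leaf, let $\mathcal Q_\nu=\{[-1,1]\}$ and $W_{\nu,I}=\mathrm{Id}$. Otherwise let $\mathcal Q_\nu$ be the common refinement of $\mathcal P_{\nu_1}$ and $\mathcal P_{\nu_2}$. For $I\in\mathcal Q_\nu$ with $I\subseteq I_1\in\mathcal P_{\nu_1}$ and $I\subseteq I_2\in\mathcal P_{\nu_2}$, let
> $$W_{\nu,I}=V_{\nu_1,I_1}\oplus V_{\nu_2,I_2}\oplus\mathrm{Id}_{S_\nu}.$$
> 2. For each $I\in\mathcal Q_\nu$, with $W=W_{\nu,I}$, form $\hat N=W^*N_\nu W$ and $\hat F=W^*F_\nu$. They define $\hat X=[\hat N^{-1}\hat F,\ \hat N^{-*}\hat F]$. If $\nu$ is the root, stop.
> 3. For each $I\in\mathcal Q_\nu$, test $I'=I$ as follows. Diagonalize $P=\int_{I'}\hat X\hat X^*d\xi$. Let $U$ hold the eigenvectors of its $D_\nu$ largest eigenvalues, or all of them if there are fewer.
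>    - If the other eigenvalues sum to at most $\delta_d^2/3$, accept $I'$ into $\mathcal P_\nu$, with $V_{\nu,I'}=WU$.
>    - Otherwise bisect $I'$ and test both halves with the same $\hat X$.

The tall matrices $V$ and $W$ are never formed. We store $U$, the two coefficients of $V^*N_\nu V$, and $V^*F_\nu$. The matrices $\hat N$ and $\hat F$ of the parent consist of blocks of these, their adjoints, and entries of $C$ and $G$ in the rows and columns of the parent's separator.

At an internal node, let $\hat N'$ be the principal block of $\hat N$ belonging to the two children, and put $\hat\Delta_{\nu,I}=\hat N^{-1}-(\hat N'^{-1}\oplus0)$. At a leaf, put $\hat\Delta_{\nu,I}=\hat N^{-1}$. Following (7), we approximate $\Psi_j(t)$ by

$$\Psi_j^{\rm a}(t)=\sum_\nu\sum_{I\in\mathcal Q_\nu}W_{\nu,I}\Big(\int_Ie^{i\xi t}(\rho+i\xi)^{-j}\hat\Delta_{\nu,I}(\xi)\,d\xi\Big)W_{\nu,I}^* .\tag{8}$$

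Two tools handle the small dense matrices. The first is Hermitian diagonalization [Sha24, Theorem 4.2]. Given a Hermitian $P$ of order $m$ and $\vartheta>0$, a randomized algorithm returns, with probability at least $1/2$, a matrix $U$ and a real diagonal $D$ with
$$\|P-UDU^*\|\le\vartheta\|P\|,\qquad\|U^*U-\mathrm{Id}\|\le\vartheta .$$
Its cost is $m^\omega\operatorname{polylog}(m/\vartheta)$. By running it with a smaller tolerance, checking the residuals in the Frobenius norm and repeating on failure, we may assume that it always succeeds. The second tool is proved in Appendix A.1.

**Proposition 1.7.** *Let $\hat N$ be an $\eta$-accretive pencil of order at most $m$, and let $\hat F$ have at most $m$ columns and norm at most $2$. Let $I$ be a window and $\beta\ge m/\eta$.*

*(a) The matrix $\int_I\hat X\hat X^*d\xi$ can be computed with error $1/\beta$ at cost $m^\omega\operatorname{polylog}\beta$.*

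*(b) After a setup of the same cost, $\int_Ie^{i\xi t}(\rho+i\xi)^{-j}\hat N^{-1}w\,d\xi$ can be computed with error $\|w\|/\beta$, for any $w$, $|t|\le\beta$ and $j\in\{1,2\}$, at cost $m^2\operatorname{polylog}\beta$.*

## 2 Error analysis

### 2.1 Numerical ranges and the number of windows

The next result says that a rational function of degree $m$ has $O(m)$ difficult directions in total over all windows of one length. The position of the poles and the conditioning of the residues play no role. For McMillan degree and minimal realizations, see [Kai80].

**Proposition 2.1.** *Let $Y(\xi)$ be a strictly proper rational matrix function with $q$ columns, McMillan degree at most $m$, and no real poles. Fix a window length $\ell$. For each window $I$ of that length there are an integer $r(I)\ge0$ and a subspace $\mathcal V_I$ such that*
$$\sum_Ir(I)\le38m,\qquad\dim\mathcal V_I\le p\,(2q+r(I)),\qquad\operatorname{dist}_I(Y,\mathcal V_I)\le2^{-p}\sqrt m\,\|Y\|_{\mathbb R}.$$

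*Proof.* Suppose first that $Y=B_0Z$ with $Z(\xi)=(i\xi+A)^{-1}B$, where the realization is minimal of order $m$ and the eigenvalues of $A$ have positive real parts. Choose state coordinates in which the controllability Gramian is the identity. Then
$$A+A^*=BB^*,\qquad\int_{\mathbb R}ZZ^*d\xi=2\pi\,\mathrm{Id}.$$
In particular, $\|Z\|_{\mathbb R}^2=2\pi m$ and $\|Y\|_{\mathbb R}^2=2\pi\|B_0\|_F^2$.

For a window $I$ with centre $y$, consider the shift-and-invert matrix
$$S=\ell\,(\ell+iy+A)^{-1}.$$
It satisfies

$$S+S^*=2SS^*+\ell^{-1}SBB^*S^*\succeq2SS^* .\tag{9}$$

Equivalently $\|S-\frac12\mathrm{Id}\|\le\frac12$, which is the norm form of the disk property. Let $r(I)$ be the number of singular values of $S$ above $1/3$. If $a_j+ib_j$ are the eigenvalues of $A$, taking traces in (9) gives
$$r(I)\le9\operatorname{tr}SS^*\le9\operatorname{Re}\operatorname{tr}S=9\sum_{j=1}^m\ell\cdot\frac{\ell+a_j}{(\ell+a_j)^2+(y+b_j)^2}.$$
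As a function of $y$, each fraction is unimodal, with integral $\pi$ and maximum at most $1/\ell$. The centres $y$ have spacing $\ell$. Hence $\sum_Ir(I)\le9(\pi+1)m\le38m$.

Let $U$ hold the $r(I)$ leading left singular vectors of $S$, and put $S_0=(\mathrm{Id}-UU^*)S$. Then $\|S_0\|\le1/3$. For $\xi\in I$, the number $z=1+i(y-\xi)/\ell$ has $|z|\le\sqrt5/2$, and
$$Z=\ell^{-1}SB+zSZ=\big(\ell^{-1}SB+zUU^*SZ\big)+zS_0Z .$$
Iterating $p$ times gives
$$Z=\sum_{j<p}(zS_0)^j\big(\ell^{-1}SB+zUU^*SZ\big)+(zS_0)^pZ .$$
The columns of the sum lie in the block Krylov space $\mathcal K$ spanned by $S_0^j[SB,\,U]$, $j<p$. This space does not depend on $\xi$ and has dimension at most $p(q+r(I))$. Since $\|zS_0\|\le1/2$,
$$\operatorname{dist}_I(Y,B_0\mathcal K)\le2^{-p}\|B_0\|\,\|Z\|_{\mathbb R}\le2^{-p}\sqrt m\,\|Y\|_{\mathbb R}.$$

In general, split $Y=Y_++Y_-$ according to the poles in the upper and lower half planes. The degrees satisfy $m_++m_-\le m$, and the two parts are orthogonal in $L^2(\mathbb R)$. Apply the above to $Y_+(\xi)$ on $I$ and to $Y_-(-\xi)$ on $-I$. Add the two subspaces and the two counts. The error bound follows from
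$$\sqrt{m_+}\,\|Y_+\|_{\mathbb R}+\sqrt{m_-}\,\|Y_-\|_{\mathbb R}\le\sqrt m\,\|Y\|_{\mathbb R}.\qquad∎$$

Next we show that indices outside the resonant set contribute little to the degree. We use the identity

$$N(\xi)^{-1}=\sum_{j<p}E^jN(y)^{-1}+E^pN(\xi)^{-1},\qquad E=-i(\xi-y)N(y)^{-1}C,\tag{10}$$

which also holds for principal subpencils and, with the obvious sign change, for adjoints.

**Proposition 2.2.** *If $c_Q$ is large enough, then for every $\nu$ there is a subspace $\mathcal V$ of dimension at most $\lambda(\tau_\nu+k_\nu)$ with*
$$\|(\mathrm{Id}-\Pi_{\mathcal V})X_\nu(\xi)\|_F\le5\cdot2^{-p}\sqrt n\,\eta^{-3/2}\qquad(|\xi|\le1).$$

*Proof.* Let $J^\circ=J_\nu\setminus\Lambda$ and $\Lambda_\nu=J_\nu\cap\Lambda$. Let $N^\circ=G^\circ+i\xi C^\circ$ be the subpencil on $J^\circ$. For $0<|y|\le1$ put
$$H=\tfrac12(G^\circ+G^{\circ*})+|y|C^\circ,\qquad\text{so that}\qquad\eta\,\mathrm{Id}\preceq H\preceq2\,\mathrm{Id}.$$
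For a vector $z$, write $a=\operatorname{Re}z^*G^\circ z$ and $c=|y|\,z^*C^\circ z$. By Definition 1.2,
$$|z^*N^\circ(y)z|\ge\max(a,\,c-Qa)\ge\frac{a+c}{Q+2}=\frac{\|z\|_H^2}{Q+2}.$$
Since also $|y|\,|z^*C^\circ w|\le\|z\|_H\|w\|_H$, we obtain $\|N^\circ(y)^{-1}C^\circ\|_H\le(Q+2)/|y|$.

Thus the matrix $E$ in (10), formed for $N^\circ$, satisfies
$$\|E^p\|\le2^{-p}\sqrt{2/\eta}\qquad\text{whenever }|\xi-y|\le|y|/(2Q+4).$$
The same bound holds for $y=0$ and $|\xi|\le\eta/2$. We can cover $[-1,1]$ by $O((Q+1)\log(1/\eta))$ such intervals.

The matrix $X=R_\nu F_\nu$ satisfies
$$X[J^\circ,:]=N^\circ(\xi)^{-1}\big(F_\nu[J^\circ,:]-N[J^\circ,\Lambda_\nu]\,X[\Lambda_\nu,:]\big).$$
The columns of the bracket lie in a space of dimension at most $3\tau_\nu+2k_\nu$ that does not depend on $\xi$. By (10), on each covering interval $X[J^\circ,:]$ lies in a fixed Krylov space of dimension at most $p(3\tau_\nu+2k_\nu)$, up to the remainder $E^pX[J^\circ,:]$.

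Let $\mathcal V$ be the sum of these spaces, the corresponding spaces for $N^*$, and $\mathbb C^{\Lambda_\nu}$. The error is at most $2^{-p}\sqrt{2/\eta}\,\|X_\nu(\xi)\|_F$. ∎

Call a window $I$ *heavy for $\nu$* if $\operatorname{dist}_I(X_\nu,\mathcal V)>\delta_*$ for every subspace $\mathcal V$ of dimension at most $D_\nu$.

**Proposition 2.3.** *No window of length at most $\eta$ is heavy. If $k_\nu\le\tau$, no window is heavy for $\nu$. If $k_\nu>\tau$, at most $\tilde O(k_\nu/\tau)$ windows are heavy for $\nu$.*

*Proof.* On a window of length at most $\eta$, apply (10) at the centre to $N_\nu$ and $N_\nu^*$. Here $\|E\|\le1/2$. We get a subspace of dimension at most $6p\tau_\nu\le D_\nu$ with error at most $2^{-p}\|X_\nu\|_I\le\delta_*$.

The second claim follows from Proposition 2.2 and the choice of $p$.

Let $k_\nu>\tau$. Let $V$ be an isometry onto the subspace of Proposition 2.2, and put
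$$X^{\rm g}=V\big[(V^*N_\nu V)^{-1}V^*F_\nu,\ (V^*N_\nu V)^{-*}V^*F_\nu\big].$$
By (6), $\|X_\nu-X^{\rm g}\|_{[-1,1]}\le15\cdot2^{-p}\sqrt n\,\eta^{-5/2}$. Also $\|X^{\rm g}(\xi)\|_F\le3\sqrt n/\eta$ on the whole real line.

Hence $Y=X^{\rm g}/(1+i\xi)$ is strictly proper, has no real poles, and satisfies $\|Y\|_{\mathbb R}\le3\sqrt{\pi n}/\eta$. The inverse of a regular pencil has McMillan degree at most its order. So $Y$ has degree at most
$$m=2\operatorname{rank}V+6|\Gamma_\nu|\le\min\big(8n,\ (4\lambda+6)k_\nu\big).$$

Apply Proposition 2.1. If $r(I)\le\tau$, then $\dim\mathcal V_I\le13p\tau\le D_\nu$. Since $|1+i\xi|\le\sqrt2$ on $I$,
$$\operatorname{dist}_I(X_\nu,\mathcal V_I)\le2^{-p}\big(15\sqrt n\,\eta^{-5/2}+22\,n\,\eta^{-1}\big)\le\delta_* .$$
Thus at most $38m/\tau$ windows of each length are heavy. Only $O(\log(1/\eta))$ lengths exceed $\eta$. ∎

### 2.2 A posteriori error bounds

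The least value of $\operatorname{dist}_{I'}(\hat X,\mathcal V)^2$ over subspaces of dimension at most $D_\nu$ is the eigenvalue sum in step 3 of Algorithm 1, and $U$ attains it. Because $1/4<1/3<9/16$, the test has the following two properties with room to spare.

- **(T1)** If $I'$ is accepted, then $\operatorname{dist}_{I'}(\hat X,U)\le3\delta_d/4$.
- **(T2)** If $\operatorname{dist}_{I'}(\hat X,\mathcal V)\le\delta_d/2$ for some $\mathcal V$ of dimension at most $D_\nu$, then $I'$ is accepted.

We use only these properties and the fact that each $U$ is an isometry.

**Proposition 2.4.** *Let $\nu$ have depth $d\ge1$. Every window bisected at $\nu$ is heavy for $\nu$, and*
$$\operatorname{dist}_I(X_\nu,V_{\nu,I})\le\delta_d\qquad(I\in\mathcal P_\nu).$$

*Proof.* We argue by induction from the leaves. The first step is to show that, for $I\in\mathcal Q_\nu$ and $W=W_{\nu,I}$,

$$\|X_\nu-W\hat X\|_I\le\delta_d/4 .\tag{11}$$

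At a leaf the left side vanishes. At an internal node, $X=R_\nu F_\nu$ satisfies
$$X[J_{\nu_1},:]=R_{\nu_1}\big(F_\nu[J_{\nu_1},:]-N[J_{\nu_1},S_\nu]\,X[S_\nu,:]\big).$$
By the definition of the port matrices,

$$F_\nu[J_{\nu_1},:]=F_{\nu_1}T_0,\qquad N[J_{\nu_1},S_\nu]=F_{\nu_1}T_1(\xi),\qquad\|T_0\|\le1,\quad\|T_1\|\le\sqrt2 .\tag{12}$$

The same relations hold for $N^*$ and for the second child. Hence $X_\nu[J_{\nu_1},:]=X_{\nu_1}T(\xi)$ with $\|T\|\le1+\sqrt6/\eta\le3/\eta$, and likewise for $\nu_2$. The induction hypothesis gives
$$\operatorname{dist}_I(X_\nu,W)\le3\sqrt2\,\delta_{d+1}/\eta .$$
By (6), the left side of (11) is at most $9\delta_{d+1}/\eta^2\le\delta_d/4$.

Suppose that a tested window $I'\subseteq I$ is not heavy, and let $\mathcal V$ be a subspace showing this. Since $\hat X=W^*(W\hat X)$, (11) gives
$$\operatorname{dist}_{I'}(\hat X,W^*\mathcal V)\le\delta_d/4+\delta_*\le\delta_d/2 .$$
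By (T2), $I'$ is accepted. In particular, the bisection terminates by Proposition 2.3. For any accepted window, (11) and (T1) give $\operatorname{dist}_{I'}(X_\nu,WU)\le\delta_d$. ∎

**Remark 2.5.** The reduced pencils may have spurious eigenvalues. They cannot make the windows multiply from level to level, because heaviness is a property of the exact response.

**Proposition 2.6.** *For all real $t$ and $j=1,2$, we have $\|\Psi_j(t)-\Psi_j^{\rm a}(t)\|\le\varepsilon/2$.*

*Proof.* The leaf terms of (8) are exact. Fix an internal node $\nu$ and $I\in\mathcal Q_\nu$. Write
$$N_\nu=\begin{pmatrix}N'&B\\B'&N''\end{pmatrix},\qquad W=V\oplus\mathrm{Id},$$
where $N'=N_{\nu_1}\oplus N_{\nu_2}$. With $R=N'^{-1}$ and $\Sigma=N''-B'RB$, block elimination gives
$$\Delta_\nu=\begin{pmatrix}-RB\\ \mathrm{Id}\end{pmatrix}\Sigma^{-1}\begin{pmatrix}-B'R&\mathrm{Id}\end{pmatrix}.$$
The matrix $W\hat\Delta_{\nu,I}W^*$ has the same form, with $\hat R=V(V^*N'V)^{-1}V^*$ and $\hat\Sigma=N''-B'\hat RB$.

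In both products the outer factors have norm at most $3/\eta$. The middle factors are blocks of $N_\nu^{-1}$ and $\hat N^{-1}$, so their norms are at most $1/\eta$. By (6), (12) and Proposition 2.4, used for $N'$ and for its adjoint,
$$\|(R-\hat R)B\|_I\le4\delta_1/\eta,\qquad\|B'(R-\hat R)\|_I\le4\delta_1/\eta .$$
It follows that $\|\Sigma^{-1}-\hat\Sigma^{-1}\|_I\le8\delta_1/\eta^3$. Replacing one factor at a time,
$$\|\Delta_\nu-W\hat\Delta_{\nu,I}W^*\|_I\le24\,\delta_1\eta^{-3}+72\,\delta_1\eta^{-5}\le100\,\delta_1\eta^{-5}.$$

There are at most $nh$ internal nodes. By Propositions 2.3 and 2.4, each has at most $4/\eta$ windows. The scalar weight in (8) is at most $\eta^{-2}$ in modulus. By (7) and Cauchy–Schwarz, the total error is at most
$$400\sqrt2\,nh\,\delta_1\eta^{-8}\le\varepsilon/2 .\qquad∎$$

### 2.3 Upper bounds on the cost

*Proof of Theorem 1.5.* The setup runs Algorithm 1 and prepares Proposition 1.7(b) for every $\hat N$ and $\hat N'$.

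*Evaluation.* To apply (8) to $v$, first compute all vectors $W_{\nu,I}^*v$ from the leaves upward. The vector $W_{\nu,I}^*v$ is the concatenation of $V_{\nu_1,I_1}^*v$, $V_{\nu_2,I_2}^*v$ and $v[S_\nu]$, and
$$V_{\nu,I'}^*v=U^*(W_{\nu,I}^*v).$$
Next apply the small integrals by Proposition 1.7(b). Finally run the adjoint of the upward pass, which forms the sum in (8). Each stored $U$ is used once in each pass.

*Operation count.* Take $a=\omega$ for the setup and $a=2$ for an evaluation. At a node $\nu$, each window costs $\tilde O(m^a)$, where $m$ bounds the dimensions of $\hat N$ and $\hat F$.

If $k_\nu\le\tau$, no window is bisected at $\nu$ or below it. The node has a single window, and its cost is
$$\tilde O\big(\tau_\nu^a+\tau_{\nu_1}^a+\tau_{\nu_2}^a+k_\nu^a\big),\qquad\text{with }k_\nu^a\le k_\nu\tau^{a-1}.$$
The terms for the children are absent at a leaf.

If $k_\nu>\tau$, then $m=\tilde O(\tau)$. Every window handled at $\nu$ is either $[-1,1]$ or a half of a window bisected at some node $\mu$ in the subtree of $\nu$. The sets $J_\mu$ at one depth are disjoint, so $\sum_\mu k_\mu\le(h+1)k_\nu$. By Propositions 2.3 and 2.4, there are $\tilde O(k_\nu/\tau)$ such windows. The cost at $\nu$ is therefore $\tilde O(k_\nu\tau^{a-1})$.

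Since $\sum_\nu k_\nu\le(h+1)k$, the total is $\tilde O(\mathcal E_a+k\tau^{a-1})$.

*Rounding.* Perform every dense operation with absolute error $\vartheta$, after scaling $v$ to norm about one. Each computed $U$ is within $O(\vartheta)$ of an exact isometry, its polar factor. In the analysis, define $V$ and $W$ through these exact isometries.

The stored reduced matrices arise from one another only by assembling blocks and multiplying by $U$ or $U^*$. Their errors grow by at most a constant factor per level, so they are at most $2^{O(h)}\vartheta$. We keep the stored projections of $C$ Hermitian. For small $\vartheta$, the stored pencils then satisfy (4) up to factors of two, which does not affect Proposition 1.7.

By (4), the Gramians and the integrals in (8) are Lipschitz functions of the reduced matrices, with constants $(n/\eta)^{O(1)}$. Each of the $O(h)$ stages of an evaluation has norm $(n/\eta)^{O(1)}$. Take
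$$\vartheta=\delta_*^2\,(\eta/n)^{c(h+1)}$$
with a large constant $c$. Then (T1) and (T2) hold for the computed tests, and rounding changes the value of (8) by at most $\varepsilon\|v\|/2$. This needs $\log(1/\vartheta)=\tilde O(1)$ digits. Proposition 2.6 completes the proof. ∎

## 3 Examples

The examples are analytical. We have not optimized the logarithmic factors, and we make no claim about running times at practical sizes.

### 3.1 A lossless ladder

A classical sign-change argument shows why a single Krylov space cannot give these bounds. Let $A$ be the real skew-symmetric tridiagonal matrix with
$$A_{j,j+1}=\tfrac12\sqrt{j(n-j)} .$$
It describes an LC ladder in energy-normalized variables. It is the skew form of the Kac matrix, so its eigenvalues are $iy_j$ with $y_j=j-(n+1)/2$. Let $v$ be a unit vector whose coordinates in an orthonormal eigenbasis all have modulus $n^{-1/2}$.

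**Proposition 3.1.** *Let $f,g$ be polynomials of degree at most $m$, with $g(A)$ invertible. If $\|g(A)^{-1}f(A)v-e^{-\pi A}v\|\le1/4$, then $2m\ge7n/8-1$.*

*Proof.* We have $e^{-i\pi y_j}=c(-1)^j$ with $|c|=1$. At most $n/16$ indices satisfy $|(f/g)(iy_j)-c(-1)^j|\ge1$. At every other index, the real polynomial
$$\operatorname{Re}\big(\bar c\,f(iy)\,\overline{g(iy)}\big)$$
has sign $(-1)^j$. It therefore has at least $n-1-n/8$ zeros, and its degree is at most $2m$. ∎

So a rational Krylov method started at $v$ needs $\Omega(n)$ vectors of length $n$, whatever its shifts and inner product. Theorem 1.4 computes $e^{-\pi A}v$ at cost $\tilde O(n)$.

### 3.2 RLC networks

In modified nodal analysis,
$$C=\begin{pmatrix}C_0&0\\0&L_0\end{pmatrix},\qquad G=\begin{pmatrix}G_0&B\\-B^\top&R_0\end{pmatrix},$$
where $C_0,L_0,G_0,R_0$ are symmetric positive semidefinite. The second block holds the currents of the $k$ inductors and voltage sources, and it is a resonant set. Mutual inductances are allowed and count as edges of the graph.

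**Corollary 3.2.** *For the following graphs, a dissection can be found for which the costs in Theorem 1.3 are as listed, in the $\tilde O$ sense. The costs in Theorem 1.4 are those with $k=n$.*

| Graph | Setup | One step |
|---|---|---|
| bandwidth $w\ge1$, or a given tree decomposition of width $w\geq 1$ with $O(n)$ bags | $nw^{\omega-1}$ | $nw$ |
| planar | $n^{\omega/2}+k\,n^{(\omega-1)/2}$ | $n+k\,n^{1/2}$ |
| a given subgraph of the three-dimensional grid | $n^{2\omega/3}+k\,n^{2(\omega-1)/3}$ | $n^{4/3}+k\,n^{2/3}$ |

The proof is in Appendix A.2. For $k=n$ and $\omega=2.38$, the last two setup costs are $n^{1.69}$ and $n^{1.92}$. For a planar network with $k=O(\sqrt n)$, each step is nearly linear.

**Remark 3.3.** Consider the main setting of [CCW20], where $G$ is positive definite. Suppose that the eigenvalues of $\frac12(G+G^*)$ and the nonzero eigenvalues of $C$ are at least $1/\kappa$, that $u$ is continuous, and that $x_0$ is consistent. Eliminating the null-space component of $x$ leaves a passive nonsingular system with coefficients bounded by $\kappa^{O(1)}$. So $x$ is continuous and piecewise smooth, and
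$$M\le\kappa^{O(1)}\big(\|x_0\|+\sup\|u\|+\sup\|u'\|\big).$$
Theorem 1.3 then gives the whole state, including its algebraic part, with an error relative to the data alone.

**Remark 3.4.** Theorem 1.4 covers Schrödinger evolutions, where $\|e^{-tA}\|=1$. It also covers continuous-time Markov chains, reversible or not, where $\|e^{-tA}\|\le\sqrt n$. It gives no gain over dense methods when $\tau$ is of order $n$. We do not claim that the terms $k\tau^{\omega-1}$ and $k\tau$ are optimal.

## A Proofs

### A.1 Proof of Proposition 1.7

*Reduction.* Write $\hat N=\hat G+i\xi\hat C$. From approximate eigenvalues of $\hat C$, choose by pigeonhole a number $\gamma\in(0,\beta^{-20}]$ with $\|(\hat C+\gamma\,\mathrm{Id})^{-1}\|\le\beta^{O(1)}$. Replacing $\hat C$ by $\hat C+\gamma\,\mathrm{Id}$ changes $\hat N^{-1}$ on $[-1,1]$ by at most $\gamma/\eta^2$. It keeps $\|\hat N^{-1}\|\le1/\eta$ on $\mathbb R$.

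Each of the matrices
$$\hat N^{-1}\hat F\hat F^*\hat N^{-*},\qquad\hat N^{-*}\hat F\hat F^*\hat N^{-1},\qquad(\rho+i\xi)^{-j}\hat N^{-1}$$
is the upper right block of the inverse of a block bidiagonal pencil. The diagonal blocks are taken from $\hat N$, $\hat N^*$ and $(\rho+i\xi)\mathrm{Id}$. The superdiagonal blocks are $-\hat F\hat F^*$ or $-\mathrm{Id}$. The leading coefficient of this pencil has an inverse of norm $\beta^{O(1)}$.

Divide by that coefficient and replace $\beta$ by a power of itself. It then suffices to compute
$$\Phi(t)=\int_Ie^{i\xi t}(i\xi+Z)^{-1}d\xi,$$
where $Z$ has order $O(m)$, $\|Z\|\le\beta$, and $\|(i\xi+Z)^{-1}\|\le\beta$ for all real $\xi$. Part (a) is the case $t=0$, with all columns processed together.

*Green's function.* The resolvent of $Z$ has norm at most $2\beta$ where $|\operatorname{Re}s|\le1/(2\beta)$ and where $|s|\ge2\beta$. Let $\Pi_\pm$ be the spectral projectors of $Z$ for the right and left half planes. Let $\partial$ be the boundary of the rectangle $[1/(2\beta),2\beta]\times[-2\beta,2\beta]$. For $f$ analytic in the right half plane, Cauchy's formula gives

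$$\|f(Z)\Pi_+\|\le4\beta^2\max_\partial|f| .\tag{13}$$

The same holds for $-Z$. Put $g(r)=e^{-rZ}\Pi_+$ for $r\ge0$ and $g(r)=-e^{-rZ}\Pi_-$ for $r<0$. Then $\|g(r)\|\le4\beta^2e^{-|r|/(2\beta)}$, and the Fourier transform of $g$ is $(i\xi+Z)^{-1}$. For $I=[\alpha_1,\alpha_2]$ we obtain

$$\Phi(t)=\int_{\mathbb R}\frac{e^{i\alpha_2(t-r)}-e^{i\alpha_1(t-r)}}{i(t-r)}\,g(r)\,dr .\tag{14}$$

The scalar kernel has modulus at most $2$.

*Projectors.* Use Newton's iteration $Z_0=Z$, $Z_{l+1}=(Z_l+Z_l^{-1})/2$ [Rob80]. Here $Z_l=f_l(Z)$ for the odd function
$$f_l(s)=\frac{1+\zeta^{2^l}}{1-\zeta^{2^l}},\qquad\zeta=\frac{s-1}{s+1}.$$
On $\partial$ we have $|\zeta|\le1-1/(16\beta^3)$. By (13), all $Z_l$ and $Z_l^{-1}$ have norm $O(\beta^5)$, and
$$\|Z_l-(\Pi_+-\Pi_-)\|=O(\beta^5)\exp\big(-2^l/(16\beta^3)\big).$$
So $O(\log\beta)$ steps give $\Pi_\pm$ to $\operatorname{polylog}\beta$ digits.

*Setup.* We describe $r\ge0$; for $r<0$ use $-Z$. Fix powers of two $\ell_0$ and $\ell_1$, with $1/\ell_0$ and $\ell_1$ comparable to a large fixed power of $\beta$. For all powers of two $\ell\in[\ell_0,\ell_1]$, for $\alpha\in\{\alpha_1,\alpha_2\}$ and for $0\le l\le O(\log\beta)$, tabulate $g(\ell)$ and
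$$M_l(\alpha,\ell)=\int_0^\ell(r/\ell)^le^{-i\alpha r}g(r)\,dr .$$
At $\ell_0$ use Taylor series. Then use $g(2\ell)=g(\ell)^2$ and
$$M_l(\alpha,2\ell)=2^{-l}\Big(M_l(\alpha,\ell)+e^{-i\alpha\ell}g(\ell)\sum_{l'\le l}\binom l{l'}M_{l'}(\alpha,\ell)\Big).$$

*Evaluation.* Given $t$, consider the dyadic subintervals of $[0,\ell_1]$ whose length is at least $\ell_0$ and at most half their distance from $t$. Take the maximal ones. There are $O(1)$ of each length, and they cover $[0,\ell_1]$ except for a set of measure $O(\ell_0)$. The omitted part of (14), including $r>\ell_1$, is negligible by the bound on $g$.

On one such interval $[b,b+\ell]$, expand $1/(t-r)$ in powers of $(r-b)/\ell$. The series has ratio at most $1/2$, so $O(\log\beta)$ terms suffice. The contribution of the interval is then a combination of the matrices $g(b)M_l(\alpha,\ell)$, with coefficients of size $\beta^{O(1)}$. By the binary expansion of $b$, $g(b)$ is a product of $O(\log\beta)$ stored matrices. Hence $\Phi(t)w$ takes $\operatorname{polylog}\beta$ matrix-vector products.

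*Precision.* Every quantity above is reached through $O(\log\beta)$ consecutive stages. The exact values have norm $\beta^{O(1)}$, and each stage is Lipschitz near them with constant $\beta^{O(1)}$. Accuracy of $O(\log^2\beta)$ digits per stage therefore suffices.

Fixed-point matrices can be multiplied exactly and then rounded at cost $m^\omega\operatorname{polylog}\beta$. Each matrix $B$ that we invert has $\|B\|,\|B^{-1}\|\le\beta^{O(1)}$. Its inverse is obtained by $O(\log\beta)$ steps of $X\leftarrow X(2\,\mathrm{Id}-BX)$, started from $\beta^{-c}B^*$ with a large constant $c$. The same precision argument applies to this iteration. ∎

### A.2 Proof of Corollary 3.2

A graph of bandwidth $w$ has an evident tree decomposition of width $w$. In a tree decomposition of width $w$, every induced subgraph has a balanced separator of size at most $w+1$, found by a centroid search. Split recursively until $|J_\nu|\le w+1$. Then $h=O(\log n)$, and there are $\tilde O(n/w)$ nodes. Each $\Gamma_\nu$ lies in the union of the separators of the ancestors of $\nu$. So $\tau=\tilde O(w)$ and $\mathcal E_a=\tilde O(nw^{a-1})$.

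In the other two cases, every subgraph with $m$ vertices splits into two nonadjacent parts of size at most $4m/5$ after removal of $O(m^\alpha)$ vertices. Here $\alpha=1/2$ for planar graphs [LT79] and $\alpha=2/3$ for three-dimensional grids [MTTV97]. The separators are found in nearly linear expected time.

Following [LRT79], apply this to $J_\nu\cup\Gamma_\nu$, of size $m_\nu$, and call the separator $S'_\nu$. Intersect the two parts and $S_\nu'$ with $J_\nu$ to obtain $J_{\nu_1}$, $J_{\nu_2}$ and $S_\nu$. Stop when $m_\nu$ is below a large constant.

The sizes $m_\nu$ decrease geometrically along each branch, so $h=O(\log n)$ and $\tau=O(n^\alpha)$. Also
$$m_{\nu_1}+m_{\nu_2}\le m_\nu\big(1+O(m_\nu^{\alpha-1})\big).$$
The product of these factors along a branch is bounded. Hence the $m_\nu$ at each depth sum to $O(n)$.

Charge each vertex of $\Gamma_\nu$ to the deepest proper ancestor $\mu$ for which it lies in $S_\mu'$. A vertex outside the current separator passes to at most one child. So a given vertex of $S_\mu'$ is charged to $\mu$ only from nodes on two downward paths, that is, at most $2h$ times. For $a\in\{2,\omega\}$ we have $\alpha a\ge1$, and Hölder's inequality gives
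$$\sum_\nu|\Gamma_\nu|^a\le2h^a\sum_\mu|S_\mu'|^a=\tilde O\Big(\sum_\mu m_\mu^{\alpha a}\Big)=\tilde O(n^{\alpha a}).$$
There are $\tilde O(n)$ nodes, and the leaves have bounded size. Thus $\mathcal E_a=\tilde O(n^{\alpha a})$, which gives the table. ∎

## References

[BKS18] B. Beckermann, D. Kressner, M. Schweitzer. Low-rank updates of matrix functions. *SIAM J. Matrix Anal. Appl.* 39, 2018.

[BL04] J. K. Bennighof, R. B. Lehoucq. An automated multilevel substructuring method for eigenspace computation in linear elastodynamics. *SIAM J. Sci. Comput.* 25, 2004.

[CCW20] P. Chen, C.-K. Cheng, X. Wang. Arnoldi algorithms with structured orthogonalization. arXiv:2005.14468, 2020.

[CKM22] A. Cortinovis, D. Kressner, S. Massei. Divide-and-conquer methods for functions of matrices with banded or hierarchical low-rank structure. *SIAM J. Matrix Anal. Appl.* 43, 2022.

[CKR24] A. A. Casulli, D. Kressner, L. Robol. Computing functions of symmetric hierarchically semiseparable matrices. arXiv:2402.17369, 2024.

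[DGP18] C. De Sa, A. Gu, R. Puttagunta, C. Ré, A. Rudra. A two-pronged progress in structured dense matrix vector multiplication. *Proc. SODA*, 2018.

[GE95] M. Gu, S. C. Eisenstat. A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. *SIAM J. Matrix Anal. Appl.* 16, 1995.

[GJ90] W. Gawronski, J.-N. Juang. Model reduction in limited time and frequency intervals. *Int. J. Systems Sci.* 21, 1990.

[Gri12] V. Grimm. Resolvent Krylov subspace approximation to operator functions. *BIT* 52, 2012.

[HBMW14] T. S. Haut, T. Babb, P. G. Martinsson, B. A. Wingate. A high-order scheme for solving wave propagation problems via the direct construction of an approximate time-evolution operator. arXiv:1402.5168, 2014.

[HL97] M. Hochbruck, C. Lubich. On Krylov subspace approximations to the matrix exponential operator. *SIAM J. Numer. Anal.* 34, 1997.

[Kai80] T. Kailath. *Linear Systems.* Prentice-Hall, 1980.

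[LPS06] M. López-Fernández, C. Palencia, A. Schädle. A spectral order method for inverting sectorial Laplace transforms. *SIAM J. Numer. Anal.* 44, 2006.

[LRT79] R. J. Lipton, D. J. Rose, R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.* 16, 1979.

[LT79] R. J. Lipton, R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36, 1979.

[MB96] E. Michielssen, A. Boag. A multilevel matrix decomposition algorithm for analyzing scattering from large structures. *IEEE Trans. Antennas Propag.* 44, 1996.

[Mor21] G. Moroz. New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. *Proc. FOCS*, 2021.

[MTTV97] G. L. Miller, S.-H. Teng, W. Thurston, S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM* 44, 1997.

[MV03] C. Moler, C. Van Loan. Nineteen dubious ways to compute the exponential of a matrix, twenty-five years later. *SIAM Rev.* 45, 2003.

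[OCP98] A. Odabasioglu, M. Celik, L. T. Pileggi. PRIMA: passive reduced-order interconnect macromodeling algorithm. *IEEE Trans. Comput.-Aided Des.* 17, 1998.

[OX22] X. Ou, J. Xia. SuperDC: superfast divide-and-conquer eigenvalue decomposition with improved stability for rank-structured matrices. *SIAM J. Sci. Comput.* 44, 2022.

[Rob80] J. D. Roberts. Linear model reduction and solution of the algebraic Riccati equation by use of the sign function. *Int. J. Control* 32, 1980.

[Sha24] R. Shah. Fast Hermitian diagonalization with nearly optimal precision. arXiv:2408.09880, 2024.

[XZ26] F. Xue, T. Zhang. Convergence of repeated-pole rational approximation of the exponential on infinite sectors. arXiv:2610.09251, 2026.
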